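# Exactly Free Incentivized Exploration from Long-Term Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who learns a multi-armed bandit for $T$ rounds pulls each suboptimal arm about $\log T$ times. Shi et al. (2021) showed that a principal can use these pulls in place of paid ones. We determine how much exploration she can obtain when she pays nothing and the agents are Bayesian, forward-looking and free to deviate. Her only instrument is the other agents' data, which she can withhold.

For priors with a continuous positive density, the right scale is $\log^2T$ pulls per agent, and it is reached as soon as two agents face the same bandit. At this scale, we attach an explicit load $\Gamma$ to every continuous, state-dependent sampling target. No equilibrium of any mechanism meets the target with fewer than $\Gamma+1$ agents. With $K$ arms, $\max\{K,\Gamma+2\}$ agents suffice. As a consequence, the best arm of a population of heterogeneous groups can be identified without payments with error $\exp(-\Theta(\log^2T))$, which is optimal. We also give finite-horizon bounds for arbitrary priors.

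## 1 Introduction

In incentivized exploration, a principal needs information about the arms of a bandit, but the arms are pulled by self-interested agents. She can pay them (Frazier et al., 2014) or exploit her informational advantage (Kremer et al., 2014; Mansour et al., 2015). Most work on either approach assumes that each agent acts once.

Shi et al. (2021) consider agents who stay for $T$ rounds. Such agents explore for their own sake, which gives the principal $\Theta(\log T)$ "free pulls" per agent. She buys whatever is missing, and a "Take-or-Ban" rule makes the agents accept her offers. Their analysis assumes that unpaid agents run a standard bandit algorithm, and it does not bound what other mechanisms could achieve. This leaves a basic question open: *how much exploration can be obtained for free from agents who respond optimally to the mechanism?*

We answer this question for groups of Bayesian agents who face a common bandit. The answer exceeds what the agents explore on their own by a factor of order $\log T$.

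The reason is a gap between two notions of regret. On a fixed instance, learning alone costs $\Theta(\log T)$. Averaged over a smooth prior it costs $\Theta(\log^2T)$, because instances with two nearly tied arms are rare but expensive (Lai, 1987). Access to other agents' data insures an agent against these instances. The principal can collect the premium, in pulls, on the ordinary instances, provided the agent cannot tell which kind he faces.

Three components turn this observation into a characterization.

- **A mechanism.** "Work-then-Share" (WTS) has each worker explore a single arm, so his own rewards never reveal whether there is a tie.
- **A supply-and-demand condition.** It specifies how the rare near-tie instances must be divided among the arms to support a given target.
- **A converse for all mechanisms.** It is built from a deviation in which an agent leaves and reuses the samples he has collected.

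## 2 Related Works

**Incentivized exploration.** Without money, some arms cannot be explored by myopic agents at all (Mansour et al., 2016), and others need exponentially many agents (Sellke and Slivkins, 2021). The notion of free pulls and the Take-or-Ban rule are due to Shi et al. (2021). Jung et al. (2020) also study what an observer gains from a learner's logarithmic exploration.

**Long-lived agents.** When histories are public, agents free-ride (Bolton and Harris, 1999), and learning can fail even if each agent explores within his own episode (Banihashem et al., 2026). The closest work is Barnea et al. (2026), where information sharing alone sustains low-regret collaboration among persistent agents. Our sharing phase is a simple instance of that idea. Our question is how much exploration that is *useless to the agents* can be extracted as the price of admission. Paying for effort with delayed information also appears in Ely and Szydlowski (2020).

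**Tools.** The $\log^2T$ law and its constant are due to Lai (1987). Lemma 1 reworks his arguments to make them uniform over the posteriors that arise here. The load has the form of the feasibility conditions of Gale (1957) and Border (1991).

## 3 Incentivized Exploration without Payments

### 3.1 Motivation

A platform may need accurate data on a product that its users do not favor, for example because the product could be the best compromise across several markets. The platform cannot always pay for trials. It does hold the pooled experience of its users, and each user would like access to it.

### 3.2 Agents and the Principal

There are $K\ge2$ arms, $M$ agents and $T$ rounds. A state $\theta=(\theta_1,\dots,\theta_K)$ is drawn from a common prior $P$ and is unknown to everyone. Given $\theta$, pulls of arm $k$ return independent Bernoulli$(\theta_k)$ rewards. Write
$$\theta_*=\max_k\theta_k,\qquad \Delta_k=\theta_*-\theta_k,\qquad L=\log^2T .$$
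Except in Theorem 3, $P$ has a continuous positive density $f$ on $\Theta=[a,b]^K$, where $0<a<b<1$. The coordinates may be correlated.

A heterogeneous population consists of $G$ such groups, with independent states $\theta^1,\dots,\theta^G$. The global mean of arm $k$ is $G^{-1}\sum_i\theta_k^i$. We treat one group, except in Corollary 1.

### 3.3 Interaction and Observation Model

In each round, the principal may send each agent a private message. Each agent then pulls an arm or passes, and passing gives reward zero. The principal sees all actions and rewards. An agent sees only his own messages, actions and rewards.

A *mechanism* is a possibly randomized messaging rule to which the principal publicly commits. There are no transfers.

### 3.4 Objectives

**Agents.** Each agent maximizes his expected total reward. Equivalently, he minimizes his expected regret, where the regret $\mathrm{Reg}$ adds up, over all rounds, $\theta_*$ minus the mean of his action. An *equilibrium* is an exact Nash equilibrium of the game induced by the mechanism. Let $R_T(P)$ be the least expected regret of an agent who learns alone.

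**Principal.** A *demand* is a continuous function $n:\Theta\to[0,\infty)^K$. Let $N_k$ be the total number of pulls of arm $k$. The demand is *free with $M$ agents* if there are mechanisms and equilibria, one for each $T$, such that
$$\mathbb P\big[N_k\ge n_k(\theta)L\ \text{ for all }k\big]\to1\qquad(T\to\infty).$$
Probabilities and expectations include the draw of $\theta$, unless they carry the subscript $\theta$.

## 4 A Mechanism that Pays with Information

WTS has four parameters: an integer $s$, a tolerance $\eta>0$, a demand $\tilde n$, and continuous positive functions $w_1,\dots,w_K$ on $\Theta$ that sum to one. Let $\bar n=\max_{k,\theta}\tilde n_k(\theta)$.

### 4.1 Take-or-Ban without Bonuses

In each round an agent either receives an order or is left free. If he disobeys an order, he never receives another message. Orders arrive one round at a time, so he does not know how long a task will last.

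### 4.2 The Scouting Phase

Agent 1 is ordered to pull each arm $s$ times. The other $M-1$ agents, called *workers*, are ordered to pass. Let $\hat\theta$ be the vector of sample means, clipped to $[a,b]$. Call it *close* if its two largest coordinates differ by at most $\eta$.

### 4.3 The Working Phase

This phase lasts $\lceil\bar nL\rceil$ rounds, and agent 1 is free throughout.

- If $\hat\theta$ is not close, the $K-1$ empirically suboptimal arms are assigned to distinct workers uniformly at random. The worker with arm $k$ is ordered to pull it for $\lceil\tilde n_k(\hat\theta)L\rceil$ rounds. Workers with no remaining task are free.
- If $\hat\theta$ is close, each worker independently receives arm $k$ with probability $w_k(\hat\theta)$ and is ordered to pull it for the whole phase.

The first branch collects the data the principal wants. The second ensures that a worker who is still receiving orders cannot rule out a tie.

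### 4.4 The Sharing Phase

From now on, the principal discloses the whole history in every round and orders all agents to pull the same arm. She chooses it by a Bayes-optimal policy for a learner who observes $M$ independent rewards per pull.

*Plain WTS* omits scouting. Each agent pulls one preassigned arm for a fixed number of rounds, and then sharing begins.

## 5 Theoretical Analysis

### 5.1 Main Results

Let $v(\theta)=\theta_*(1-\theta_*)$, and let $\theta^{(j)}$ be $\theta$ with $\theta_j$ replaced by $\max_{i\ne j}\theta_i$. Define the *tie measure* $\nu$ by
$$\nu(g)=\int g\,d\nu=\frac12\sum_{j=1}^K\int_{[a,b]^{K-1}}(vfg)(\theta^{(j)})\,d\theta_{-j}. \tag{1}$$
It is supported on the states with two best arms. Lai's theorem states that $R_T(P)\sim\nu(1)L$.

The *load* $\Gamma(n)$ of a demand is the least $\Gamma\ge0$ such that, for all Borel sets $A_1,\dots,A_K\subseteq[a,b]$,
$$\sum_{k=1}^K\mathbb E\big[\Delta_kn_k(\theta)\mathbf 1\{\theta_k\in A_k\}\big]\le\Gamma\cdot\nu\{\theta:\theta_k\in A_k\text{ for some }k\}. \tag{2}$$
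The load is always finite (Appendix C).

**Theorem 1.** *Let $n$ be any demand.*

*(a) If $n$ is free with $M$ agents, then $M\ge\Gamma(n)+1$.*

*(b) If $M\ge K$ and $\Gamma(n)<(M-1)^2/M$, then $n$ is free with $M$ agents under WTS. In particular, $M\ge\max\{K,\Gamma(n)+2\}$ suffices.*

Thus, whenever $\Gamma(n)\ge K-2$, the least number of agents is $\lceil\Gamma(n)\rceil+1$ or $\lceil\Gamma(n)\rceil+2$.

The factor $M-1$ in (a) has a simple meaning. Alone, each agent would spend $\nu(1)L$ on resolving ties. Together they need to spend this only once, and the principal can claim the savings. The sets $A_k$ appear because an agent who works on arm $k$ learns $\theta_k$ and may then leave.

By (a), a single agent supplies nothing on suboptimal arms at this scale. One peer changes that, in every state and with probability one.

**Theorem 2.** *There are $c>0$ and $T_0$, depending only on $P$, with the following property. For all $M\ge2$, all $T\ge T_0$ and every assignment of one arm to each agent, plain WTS has an equilibrium in which each agent pulls his arm in each of the first $\lfloor c\log^2T\rfloor$ rounds.*

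**Corollary 1.** *Consider $G$ groups of $M\ge K$ agents, with $T\ge T_0$. In every state whose global gap is at least $\Delta$, the principal identifies the best global arm, without payments, with error probability at most*
$$K\exp\big(-G\lfloor M/K\rfloor\lfloor c\log^2T\rfloor\Delta^2\big).$$
*Conversely, for fixed $G$ and $M$, every mechanism and equilibrium has error at least $\exp(-O(\log^2T))$ in some state with global gap at least $(b-a)/5$.*

For fixed $K$, the required population is therefore of order $\log(1/\delta)/(\Delta^2\log^2T)$ for error $\delta$, subject to having $K$ agents per group. The corresponding bound of Shi et al. (2021), for constant local gaps, has $\log T$ in the denominator.

For arbitrary priors, the free pulls of an arm are governed by the Bayes regret that remains once its mean is known.

**Theorem 3.** *Let $P$ be any prior on $[0,1]^K$, and let $T\ge2$.*

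*(a) Let $r<T$. Suppose that $R_{T-r}(P(\cdot\mid\theta_k))\ge r+49\sqrt{KT/M}+K$ almost surely for each assigned arm $k$. Then plain WTS has an equilibrium in which every agent pulls his arm in the first $r$ rounds.*

*(b) Let $A$ be closed, $\eta>0$ and $B=\{\operatorname{dist}(\theta_k,A)\le2\eta\}$. Every equilibrium of every mechanism satisfies*
$$\mathbb E\big[\Delta_kN_k\mathbf 1\{\theta_k\in A\}\big]\le M\big(P(B)\,R_T(P(\cdot\mid B))+\eta^{-2}\log T+5\big).$$

The main steps are described next. Complete proofs are in the appendices.

### 5.2 Proof Step 1: The Value of Not Being Banned

A worker's posterior depends on $T$ and concentrates in one coordinate, so Lai's theorem does not apply to it directly. Call a function $g:\Theta\to(0,\infty)$, which may depend on $T$, a *weight* if:

- $\log g$ is $O(L)$-Lipschitz, and
- $g(\theta)\le\ell(\theta_k)$ for some $k$ and some $\ell$ with $\int_a^b\ell=O(1)$ and $\sup\ell=O(L)$.

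Put $u_j(\theta)=2v(\theta)\log_+(T\Delta_j^2)/\Delta_j^2$, with $u_j=0$ when $\Delta_j=0$.

**Lemma 1.** *Let $T/2\le H=O(T)$. The following hold uniformly over weights with given implied constants.*

*(i) $\sum_j\mathbb E[g\Delta_ju_j]=L\nu(g)+o(L)$.*

*(ii) There is a deterministic $H$-round policy $\pi_H$, independent of $P$ and $g$, with $\mathbb E[g\,\mathrm{Reg}]\le L\nu(g)+o(L)$. For fixed $\eta>0$, it pulls each arm with $\Delta_j\ge\eta$ only $O(\log T)$ times in expectation.*

*(iii) Any adaptive rule that makes $H$ choices and has $\mathbb E[g\,\mathrm{Reg}]=O(L)$ satisfies $\sum_j\mathbb E[g\Delta_j(u_j-N_j)^+]=o(L)$.*

By (i) and (iii), every $H$-round policy satisfies
$$\mathbb E[g\,\mathrm{Reg}]\ge L\nu(g)-o(L). \tag{3}$$
Sharing divides this cost by $M$, which gives a test for obedience.

**Lemma 2.** *Fix $M\ge2$ and $d>0$, and suppose that sharing begins after $O(L)$ rounds. Consider a private history $h$ at which an agent who has obeyed so far receives an order before sharing. Let $g$ be a weight proportional to $\mathbb P_\theta(h)$. Let $F(\theta)$ be the expected regret, given $\theta$ and $h$, of the orders he has yet to carry out before sharing. If*
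$$\mathbb E[gF]\le(1-1/M)L\nu(g)-dL \tag{4}$$
*at every such history, then for large $T$ there is an equilibrium in which all orders are obeyed.*

### 5.3 Proof Step 2: Dividing the Ties among the Arms

Let $\nu_k[g]$ be the density of the $k$-th marginal of $g\,d\nu$, and let
$$c_k^n(x)=\int(\Delta_kn_kf)(x,\theta_{-k})\,d\theta_{-k}.$$
Consider a worker who has learned that $\theta_k=x$. His expected cost is proportional to $c_k^{\tilde n}(x)$, and his reason to stay is proportional to $\nu_k[w_k](x)$. Condition (2) allows the two to be balanced for every $k$ and $x$ at once.

**Lemma 3.** *Let $\Gamma(n)<\gamma$ and $\kappa>0$. There are continuous positive $w_1,\dots,w_K$ summing to one, and a demand $\tilde n$, such that $P(\tilde n_k>n_k\text{ for all }k)\ge1-\kappa$ and*
$$c_k^{\tilde n}(x)<\gamma\,\nu_k[w_k](x)\qquad\text{for all }k\text{ and all }x\in[a,b].$$

Lemmas 2 and 3 give Theorem 1(b) (Appendix D).

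### 5.4 Proof Step 3: No Mechanism Does Better

Fix sets $A_k$. An agent can follow the equilibrium until his samples of some arm $k$ indicate $\theta_k\in A_k$, and then continue alone. He avoids his share of the left side of (2), and he loses substantially only near the ties counted on the right side.

Near those ties, Lemma 1(iii) forces the group to collect one full set of samples in any case. A departing agent who reuses his samples loses only the part he would not have collected himself. The losses therefore sum to at most $M-1$ sets of samples, which gives Theorem 1(a) (Appendix E).

## 6 Examples

**Two arms.** For $K=2$, the tie set is the diagonal, and (2) reduces to
$$\Gamma(n)=\max_{x\in[a,b]}\frac{c_1^n(x)+c_2^n(x)}{x(1-x)f(x,x)}.$$
Take the uniform prior on $[1/4,3/4]^2$ and ask for $30\log^2T$ pulls of each arm. Then $\Gamma=30\max_x(3/4-x)^2/(x(1-x))=40$, so the least number of agents is 41 or 42. The total budget alone, that is, (2) with $A_1=A_2=[a,b]$, would suggest 12.

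**An arm that nobody wants.** Let $\theta_1,\theta_2$ be independent and uniform on $\{1/2\pm1/(8\sqrt T)\}$, and let $\theta_3\le1/4$ be independent of them. Neither a myopic agent nor a lone optimal learner ever pulls arm 3. The standard two-point lower bound gives $R_{\lceil T/2\rceil}(P(\cdot\mid\theta_3))=\Omega(\sqrt T)$. By Theorem 3, a sufficiently large constant number of agents will each pull arm 3 $\Omega(\sqrt T)$ times for free, and this order is optimal.

## 7 Discussions and Future Works

**Heterogeneity.** Shi et al. (2021) allow unrelated local instances and use no prior, so our model does not contain theirs. Some shared structure is necessary, since an agent whose instance is independent of all others falls under the case $M=1$. Agents with correlated but unequal instances remain to be understood.

**The last agent.** Theorem 1 leaves a window of one agent, caused by the scout. It also does not give the exact answer for $M<K$, where one worker must handle several arms.

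**Assumptions.** The results rely on commitment and on agents being unable to pass data to one another. The positive results exhibit one equilibrium, whereas the converses cover all equilibria. Passing is used only during scouting. The horizon required by Theorems 1 and 2 may be large.

## 8 Conclusions

Long-term agents will explore in exchange for one another's data. The amount available is set by their Bayes regret, which for smooth priors is of order $\log^2T$. At this scale, condition (2) determines the population needed for a sampling target to within one agent, once there are at least as many agents as arms.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- K. Banihashem, N. Collina and A. Slivkins. Bandit social learning with exploration episodes. arXiv:2602.05835, 2026.
- I. Barnea, O. Schlisselberg and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
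- P. Bolton and C. Harris. Strategic experimentation. *Econometrica*, 1999.
- K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
- J. Ely and M. Szydlowski. Moving the goalposts. *J. Political Economy*, 2020.
- P. Frazier, D. Kempe, J. Kleinberg and R. Kleinberg. Incentivizing exploration. EC, 2014.
- D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 1957.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. SODA, 2020.
- I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *J. Political Economy*, 2014.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
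- Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. EC, 2015.
- Y. Mansour, A. Slivkins, V. Syrgkanis and Z. S. Wu. Bayesian exploration: incentivizing exploration in Bayesian games. EC, 2016.
- M. Sellke and A. Slivkins. The price of incentivizing exploration. EC, 2021.
- C. Shi, H. Xu, W. Xiong and C. Shen. (Almost) free incentivized exploration from decentralized learning agents. NeurIPS, 2021.

## A Proof of Lemma 1

Under the measure $g\,dP$, the gap $\Delta_j$ has density $O(1)$ on $(0,1]$. Indeed, $\Delta_j=\theta_i-\theta_j$ for some $i\ne j$. One of these two coordinates is not the argument of $\ell$, and we can change variables in that coordinate. Also $\nu(g)=O(1)$, because the marginals of $\nu$ have bounded densities.

Fix $\kappa\in(0,1/4)$. In each part we let $T\to\infty$ and then $\kappa\to0$. Write $\varepsilon=\Delta_j$.

**Part (i).** We have $\varepsilon u_j=2v\log_+(T\varepsilon^2)/\varepsilon$. By the density bound, gaps outside $I=[T^{-1/2+\kappa},T^{-\kappa}]$ contribute $O(\kappa L)$.

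For $\varepsilon\in I$, we have $(fg)(\theta)=(1+o(1))(fg)(\theta^{(j)})$ uniformly. Every $\varepsilon\in I$ is feasible unless $\max_{i\ne j}\theta_i<a+T^{-\kappa}$. That exceptional set contributes $O(L^2T^{-\kappa})=o(1)$. Finally,
$$\int_I\frac{2\log(T\varepsilon^2)}{\varepsilon}\,d\varepsilon=\frac{1-4\kappa}{2}L.$$
Integrating over $\theta_{-j}$ and summing over $j$ proves (i).

**Part (ii).** Let $\mathrm{kl}$ be the Bernoulli divergence and $\beta(t)=\log(HL/t)$. An arm whose first $t$ rewards have mean $\bar x_t$ has index
$$\max\{y\in[\bar x_t,1]:t\,\mathrm{kl}(\bar x_t,y)\le\beta(t)\}.$$
The policy $\pi_H$ pulls each arm once and then always pulls an arm of largest index. This is a variant of Lai's rule, and we analyze it by peeling as in Garivier and Cappé (2011).

Fix $j$ with $\varepsilon>0$, and put $y=\theta_*-\kappa\varepsilon$. Let $\mathcal B$ be the event that the index of a fixed best arm falls below $y$ for some $t\le H$. Cover $[1,H]$ by $O(L)$ intervals $[p,p']$ with $p'=p(1+1/\log T)$. If the index is below $y$ at some $t\in[p,p']$, then $\bar x_t<y$ and
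$$\mathrm{kl}(\bar x_t,\theta_*)\ge\mathrm{kl}(\bar x_t,y)+\mathrm{kl}(y,\theta_*)\ge\beta(p')/p'+2\kappa^2\varepsilon^2.$$
By the maximal Chernoff inequality, this has probability at most
$$e^{-\beta(p')p/p'}e^{-2p\kappa^2\varepsilon^2}=O\Big(\frac{p}{HL}\Big)e^{-2p\kappa^2\varepsilon^2}=O\Big(\frac1{HL\kappa^2\varepsilon^2}\Big).$$
Hence $H\,\mathbb P_\theta(\mathcal B)=O((\kappa\varepsilon)^{-2})$.

Off $\mathcal B$, arm $j$ is pulled again only if its index is at least $y$. Suppose its count $t$ exceeds both $\varepsilon^{-2}$ and
$$t_0=\log_+(HL\varepsilon^2)\big/\mathrm{kl}(\theta_j+\kappa\varepsilon,y).$$
Then such an index requires $\bar x_t>\theta_j+\kappa\varepsilon$, which has probability at most $e^{-2t\kappa^2\varepsilon^2}$. Therefore $\mathbb E_\theta N_j\le t_0+O((\kappa\varepsilon)^{-2})$.

Since $\mathrm{kl}(\theta_j+\kappa\varepsilon,y)\ge(1-2\kappa)^2\varepsilon^2/(2(v+\varepsilon))$, we obtain
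$$\varepsilon\,\mathbb E_\theta N_j\le(1-2\kappa)^{-2}\varepsilon u_j+O(\log T)+O\big(\kappa^{-2}\varepsilon^{-1}\log L\big).$$
This proves the claim for gaps of at least $\eta$. For $\varepsilon<1/H$, use $\varepsilon N_j\le1$ instead. By the density bound, the error terms integrate to $O(\kappa^{-2}\log T\log L)=o(L)$. Now apply (i).

**Part (iii).** As in (i), at a cost of $O(\kappa L)+o(L)$ we may restrict to $\varepsilon\in I$ and $\theta_*\le b-T^{-\kappa}$. Let $\lambda\in\Theta$ be $\theta$ with $\theta_j$ replaced by $\theta_*+\kappa\varepsilon$. Put
$$z=\log(T\varepsilon^2)\ge2\kappa\log T,\qquad t_1=\lfloor(1-4\kappa)u_j\rfloor.$$
For large $T$, we have $t_1\le T/4$.

Let $S_t$ be the log-likelihood ratio of $\theta$ against $\lambda$ for the first $t$ rewards of arm $j$. Under $\theta$, its increments have mean $(1+o(1))(1+\kappa)^2\varepsilon^2/(2v)$ and variance $O(\varepsilon^2)$. Thus $\mathbb E_\theta S_{t_1}\le(1-2\kappa)z$ for large $T$. Kolmogorov's inequality gives
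$$\mathbb P_\theta\big[\max_{t\le t_1}S_t>(1-\kappa)z\big]=O(1/(\kappa^2z))=o(1).$$
Under $\lambda$, every choice other than arm $j$ costs at least $\kappa\varepsilon$. A change of measure and Markov's inequality therefore give
$$\mathbb P_\theta[N_j\le t_1]\le o(1)+e^{(1-\kappa)z}\,\frac{4\,\mathbb E_\lambda\mathrm{Reg}}{\kappa\varepsilon T}.$$
Consequently,
$$\varepsilon\,\mathbb E_\theta(u_j-N_j)^+\le(4\kappa+o(1))\,\varepsilon u_j+\frac{8vze^{-\kappa z}}{\kappa}\,\mathbb E_\lambda\mathrm{Reg}.$$
The map $\theta\mapsto\lambda$ is injective with absolute Jacobian $\kappa$, and $(fg)(\theta)\le2(fg)(\lambda)$ for large $T$. Since $ze^{-\kappa z}\to0$, the last term integrates to $o(L)$. The first integrates to $O(\kappa L)$ by (i). ∎

## B Proof of Lemma 2

**Orders during sharing.** The history is disclosed, and the posterior given the history does not depend on the strategies used. An agent who disobeys obtains at most the value of learning alone from this posterior. A learner with $M$ rewards per pull can match that value by discarding $M-1$ of them. Hence obeying is optimal after every history.

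**Regret during sharing.** The group can imitate any single-agent policy $\pi$ with horizon $MT$, using queues as in Joulani et al. (2013). When $\pi$ requests an arm with no stored reward, all agents pull that arm. The $M$ rewards are stored and given to $\pi$ as it requests them.

The imitation lasts at least $T$ rounds, and each agent pulls arm $j$ at most $\lceil N_j^\pi/M\rceil$ times. In every state, its expected regret per agent is thus at most
$$\mathbb E_\theta\mathrm{Reg}(\pi)/M+K. \tag{5}$$
The sharing policy is optimal given the full history. Its expected regret, given any earlier private history, is therefore at most the conditional expectation of (5).

**Earlier orders.** An agent who disobeys at $h$ learns alone for at least $T/2$ rounds. By (3), his remaining regret, weighted by $g$, is at least $L\nu(g)-o(L)$.

Suppose instead that he obeys all orders and runs any policy with sublinear worst-case regret in his $O(L)$ free rounds. By (5) with $\pi=\pi_{MT}$, his weighted remaining regret is at most
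$$\mathbb E[gF]+L\nu(g)/M+o(L).$$
By (4), this is smaller for large $T$, uniformly in $h$.

**Equilibrium.** Consider the auxiliary game in which orders are executed automatically and agents choose only in free rounds. It is finite, so it has a Nash equilibrium. In the real game, let the agents obey all orders and follow this equilibrium in free rounds.

Take any unilateral deviation. At each history where it first disobeys, replace its continuation by the obedient one above. This does not lower the deviator's payoff. The result is a strategy of the auxiliary game, so it is not profitable. ∎

## C Proof of Lemma 3

By (1), $\nu$ is a sum, over pairs $i<j$, of measures with density $vf$ on the faces $\{\theta_i=\theta_j=\theta_*\}$. Each face is parametrized by the common value and the other $K-2$ coordinates. Fixing $\theta_k=x$ and integrating the remaining parameters gives $\nu_k[g](x)$, which is continuous in $x$ when $g$ is continuous.

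The faces with $k\in\{i,j\}$ contribute a positive amount to $\nu_k[1](x)$ if $x>a$ or $K=2$. The other faces do so if $x<b$ and $K\ge3$. Hence
$$\nu_{\min}:=\min_{k,x}\nu_k[1](x)>0.$$
Since each $c_k^n$ is bounded, $\Gamma(n)$ is finite.

Choose $\Gamma(n)<\gamma_1<\gamma_2<\gamma$. For a continuous map $w'$ from $\Theta$ to the simplex, and measurable $\varphi_k:[a,b]\to[0,1]$, define
$$\Psi(w',\varphi)=\sum_k\int\varphi_k\,\big(c_k^n-\gamma_1\nu_k[w'_k]\big)\,dx.$$
Continuous simplex-valued maps are $L^1(\nu)$-dense among measurable ones, so
$$\inf_{w'}\Psi(w',\varphi)=\sum_k\int\varphi_kc_k^n\,dx-\gamma_1\int\max_k\varphi_k(\theta_k)\,d\nu\le0.$$
The inequality follows by applying (2) to $A_k=\{\varphi_k>t\}$ and integrating over $t\in[0,1]$.

The set of all $\varphi$ is convex and weak-* compact, and $\Psi$ is affine and continuous in each argument. Sion's minimax theorem therefore gives, for every $\zeta>0$, a map $w'$ with
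$$\sum_k\int\big(c_k^n-\gamma_1\nu_k[w'_k]\big)^+dx\le\zeta.$$

Define $w$ by $\gamma_2w_k=\gamma_1w'_k+(\gamma_2-\gamma_1)/K$. The sets $\{c_k^n>\gamma_2\nu_k[w_k]\}$ have total length at most $K\zeta/((\gamma_2-\gamma_1)\nu_{\min})$. For small $\zeta$, with probability at least $1-\kappa$, no $\theta_k$ lies in its set. Put
$$\tilde n_k(\theta)=n_k(\theta)\min\Big\{1,\frac{\gamma_2\nu_k[w_k](\theta_k)}{c_k^n(\theta_k)}\Big\}+\xi,$$
where the minimum is $1$ if the denominator vanishes. This function is continuous, and $c_k^{\tilde n}\le\gamma_2\nu_k[w_k]+O(\xi)$. A small $\xi>0$ gives both claims. ∎

## D Proof of Theorem 1(b)

Fix $\kappa>0$, and take $w$ and $\tilde n$ from Lemma 3 with $\gamma=(M-1)^2/M$. Define
$$e_k(\theta)=\mathbb E_\theta\big[w_k(\hat\theta)\mathbf 1\{\hat\theta\text{ close}\}\big],$$
$$\phi_k(x)=\int\Delta_k\Big(\frac{\mathbb E_\theta\tilde n_k(\hat\theta)}{M-1}+\bar n\,\mathbb P_\theta[\hat\theta\text{ close}]\Big)f\,d\theta_{-k}\qquad(\theta_k=x).$$
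Fix $\eta$ and let $s\to\infty$. Then $e_k\to w_k$ uniformly on the support of $\nu$, and $\mathbb E_\theta\tilde n_k(\hat\theta)\to\tilde n_k(\theta)$ uniformly on $\Theta$. Moreover, $\mathbb P_\theta[\hat\theta\text{ close}]\to0$ uniformly outside the set where two coordinates are within $2\eta$. That set has measure $O(\eta)$ on every slice $\{\theta_k=x\}$.

Taking $\eta$ small and then $s$ large, both independent of $T$, we obtain $d>0$ such that
$$\phi_k(x)\le(1-1/M)\,\nu_k[e_k](x)-d\qquad\text{for all }k,x. \tag{6}$$
We now verify (4) in the three possible cases.

**A worker in the working phase.** Suppose he is ordered to pull arm $k$ at step $t$. His assignment and its duration depend only on the scouting data and the principal's coins. The likelihood of his history is thus proportional to $g(\theta)=\ell(\theta_k)q(\theta)$. Here $\ell$ is the likelihood of his own rewards, normalized so that $\int_a^b\ell=1$, and $q(\theta)$ is the probability that he receives this order at step $t$.

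Both factors are nonnegative combinations of Bernoulli likelihoods of $O(L)$ observations. Their logarithms are therefore $O(L)$-Lipschitz on $\Theta$, which also gives $\sup\ell=O(L)$. Since $q\le1$, the function $g$ is a weight.

Tasks in the close branch last for the whole phase, so $q\ge e_k$. Bounding the remaining part of a task by the whole task and using (6),
$$\mathbb E[gF]\le L\int\ell\,\phi_k\,dx+O(1)\le(1-1/M)L\nu(g)-dL+O(1).$$

**A worker in the scouting phase.** Here $g=1$. Integrate (6), sum over $k$, and use $\sum_ke_k\le1$. This gives
$$\mathbb E[F]\le(1-1/M)L\nu(1)-K(b-a)dL+O(1).$$

**Agent 1 in the scouting phase.** Here $g$ belongs to a finite family of positive functions independent of $T$, and $F\le Ks$.

In all three cases, (4) holds for large $T$ with a smaller constant $d$. Lemma 2 gives an obedient equilibrium.

It remains to check the demand. Take $\eta$ small enough and $s$ large enough that, with probability at least $1-2\kappa$, the estimate $\hat\theta$ is not close, has the correct best arm, and satisfies $\tilde n_k(\hat\theta)\ge n_k(\theta)$ for all $k$. On this event the demand is met for every suboptimal arm.

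Each agent could run $\pi_T$ alone, so his equilibrium regret is $O(L)$. By Markov's inequality, the best arm is pulled at least $T/2$ times with probability tending to one. The whole demand is thus met with probability at least $1-2\kappa-o(1)$. Letting $\kappa\to0$ sufficiently slowly with $T$ completes the proof. ∎

## E Proof of Theorem 1(a)

Take mechanisms and equilibria that make $n$ free. By inner regularity, it suffices to prove (2) with $\Gamma=M-1$ for closed sets $A_k$. Fix $\eta>0$, let $s=\lceil\log T\rceil$, and put
$$U_\eta=\{\theta:\operatorname{dist}(\theta_k,A_k)\le2\eta\text{ for some }k\}.$$

Generate rewards from a separate i.i.d. sequence for each agent and arm. Let $\mathcal G$ be the event that, in all $MK$ sequences, the first $s$ entries have mean within $\eta$ of the true mean. By Hoeffding's inequality, $\sup_\theta\mathbb P_\theta(\mathcal G^c)\to0$.

**The deviation.** Agent $m$ follows his equilibrium strategy until, for some $k$, he completes his $s$-th pull of arm $k$ and these $s$ rewards have mean within $\eta$ of $A_k$. Let $Z_m$ indicate that this happens, and let $Z=\max_mZ_m$.

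From then on he ignores the principal and simulates $\pi_{2T}$ from its beginning. He answers its requests from his stored rewards, in order, and pulls an arm only when its stored rewards run out. At most $T$ requests are answered from storage, so the simulation fills all remaining rounds.

We use three counts for agent $m$ and arm $j$:

- $N_{j,m}$ is his final count in equilibrium.
- $N'_{j,m}\le N_{j,m}$ is his count at the time he would leave.
- $N^\pi_{j,m}$ is the count of $\pi_{2T}$ run on his reward sequences.

If he leaves, his final count is at most $\max\{N^\pi_{j,m},N'_{j,m}\}$, and he never passes again. No deviation is profitable, so
$$0\le\sum_j\mathbb E\Big[\Delta_j\sum_mZ_m\big(\max\{N^\pi_{j,m},N'_{j,m}\}-N_{j,m}\big)\Big]. \tag{7}$$
We split this sum according to the size of $\Delta_j$.

**Large gaps.** When $\Delta_j\ge\eta$, bound the inner sum by
$$\sum_mN^\pi_{j,m}-\sum_mZ_m(N_{j,m}-N'_{j,m}).$$
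The first term contributes $O(\log T)$ by Lemma 1(ii). The subtracted term is always nonnegative. On $\mathcal G\cap\{\theta_j\in A_j\}$ it is at least $N_j-Ms$, because each agent would leave no later than his $s$-th pull of arm $j$.

The demand is met with probability tending to one. Large gaps therefore contribute at most
$$-L\sum_j\mathbb E\big[\Delta_jn_j\mathbf 1\{\theta_j\in A_j,\ \Delta_j\ge\eta\}\big]+o(L). \tag{8}$$

**Small gaps.** When $\Delta_j<\eta$, use
$$\max\{N^\pi_{j,m},N'_{j,m}\}-N_{j,m}\le(u_j-N_{j,m})^++(N^\pi_{j,m}-u_j)^+.$$
Since $\sum_m\min\{u_j,N_{j,m}\}\ge\min\{u_j,N_j\}$, the inner sum in (7) is at most
$$(M-1)Zu_j+(u_j-N_j)^++\sum_m(N^\pi_{j,m}-u_j)^+. \tag{9}$$

The principal and the agents together form an adaptive rule that makes $MT$ choices. Its expected regret is $O(L)$, because each agent could run $\pi_T$. By Lemma 1(iii) with $g=1$, the second term of (9) contributes $o(L)$.

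For the third term, write $(N^\pi-u)^+=N^\pi-u+(u-N^\pi)^+$. The three parts of Lemma 1 show that it also contributes $o(L)$.

For the first term, note that $Z=1$ implies $\theta\in U_\eta$ on $\mathcal G$. Approximate the indicator of the closed set $U_\eta$ from above by positive Lipschitz functions. By Lemma 1(i), this term contributes at most $(M-1)L\nu(U_\eta)+o(L)$.

**Conclusion.** Insert these bounds and (8) into (7), divide by $L$, and let $T\to\infty$:
$$\sum_j\mathbb E\big[\Delta_jn_j\mathbf 1\{\theta_j\in A_j,\ \Delta_j\ge\eta\}\big]\le(M-1)\,\nu(U_\eta).$$
Letting $\eta\to0$ gives (2) with $\Gamma=M-1$. ∎

## F Proofs of the Remaining Results

**Theorem 2.** An agent assigned arm $k$ has likelihood $g=\ell(\theta_k)$, normalized so that $\int_a^b\ell=1$. As in Appendix D, this is a weight. We have $\nu(g)\ge\nu_{\min}$ and $\mathbb E[gF]\le cL\max f$. With $c=\nu_{\min}/(4\max f)$, condition (4) holds for $M=2$.

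For larger $M$, regret during sharing can only decrease, while the value of leaving is unchanged. The same $T_0$ therefore works for all $M\ge2$. ∎

**Corollary 1.** Apply Theorem 2 separately in each group, assigning at least $\lfloor M/K\rfloor$ agents to every arm. Each arm then has $r=\lfloor M/K\rfloor\lfloor cL\rfloor$ predetermined samples per group. Output the arm with the largest average over these samples. By Hoeffding's inequality, a given suboptimal arm ties or beats the best arm with probability at most $e^{-Gr\Delta^2}$.

For the converse, split $[a,b]$ into five equal intervals $I_1,\dots,I_5$. Consider the states in which, in every group, $\theta_1\in I_3$ and all other means lie in $I_1$. Every agent has expected regret $O(L)$, so in one of these states the expected total number of pulls of arm 2 is $O(L)$.

Move the mean of arm 2 into $I_5$ in every group. This changes the best global arm, and both states have global gap at least $(b-a)/5$. The divergence between the two laws of the transcript is $O(L)$. By the Bretagnolle–Huber inequality, the error is at least $e^{-O(L)}$ in one of the two states. ∎

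**Theorem 3(a).** Suppose an agent disobeys in the first $r$ rounds. Revealing $\theta_k$ to him can only help, and given $\theta_k$ his past rewards carry no further information. His remaining regret is therefore at least the posterior mean of $R_{T-r}(P(\cdot\mid\theta_k))$.

The MOSS policy has expected regret at most $49\sqrt{KH}$ over $H$ rounds on every instance with rewards in $[0,1]$ (Audibert and Bubeck, 2009). By (5), obeying costs at most $r+49\sqrt{KT/M}+K$. Obedience during sharing holds for every prior, as shown in Appendix B. ∎

**Theorem 3(b).** We may assume $P(B)>0$. Let $s=\lceil\eta^{-2}\log T\rceil$. Agent $m$ can leave at his $s$-th pull of arm $k$ if the sample mean is within $\eta$ of $A$, and then start an optimal policy for $P(\cdot\mid B)$. The sample mean is off by more than $\eta$ with probability at most $2T^{-2}$.

His expected regret after leaving is thus at most $P(B)R_T(P(\cdot\mid B))+2/T$. The equilibrium regret that he avoids is at least $\mathbb E[\Delta_kN_{k,m}\mathbf 1\{\theta_k\in A\}]-s-2/T$. The deviation is not profitable, so the second quantity is at most the first. Summing over $m$ proves the claim. ∎
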